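# Nearly Optimal Simulation-Based Solution of Regularized Least Squares Problems with Bounded Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many entries of a very large matrix must be read to compute, to fixed accuracy, the projection of a Tikhonov-regularized least squares solution on a given subspace. Suppose that the entries are bounded by 1, the regularization parameter is $\beta\le1$, and both the effective dimension of the problem and the dimension of the subspace are at most $d\le1/\beta$. Then the worst-case number of entries is $d^2+\sqrt d/\beta$, regardless of the size of the matrix. The method that attains this bound learns importance sampling weights from trial entries, and needs no smoothness, symmetry, or incoherence. Every nonadaptive method needs $d/\beta$ entries in the worst case, again up to logarithmic factors.

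## 1 Introduction

We study the regularized least squares problem

$$\min_{x\in\Re^n}\ f(x)=\sum_{i=1}^m\zeta_i\Big(\sum_{j=1}^n a_{ij}\nu_jx_j-b_i\Big)^2+\beta\sum_{j=1}^n\nu_jx_j^2,\tag{1}$$

where $\zeta$ and $\nu$ are known positive probability vectors, $|a_{ij}|\le1$, and $0<\beta\le1$. A first-kind integral equation with a bounded kernel takes this form after discretization, and $m$ and $n$ may be arbitrarily large. We write a prime for transposition, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm.

Wang, Polydorides, and Bertsekas [WPB09], building on [BY09], proposed to treat such problems by simulation, at a cost independent of $m$ and $n$. They restrict $x$ to a low-dimensional subspace, estimate the normal equations from sampled entries, and fit the sampling distribution to trial points. Their analysis shows how near singularity magnifies the simulation error. It leaves open how much sampling is unavoidable, and whether trial points can change the order of the cost. We settle these two questions for problem (1).

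Let $\Phi$ be a known $n\times s$ matrix whose rows $\phi(j)'$ satisfy $\sum_j\nu_j\phi(j)\phi(j)'=I$. Let $x^*$ solve (1), and put

$$r^*=\sum_j\nu_j\phi(j)x_j^*,\qquad \rho^2=f(x^*)/\beta.\tag{2}$$

Thus $\Phi r^*$ is the projection of $x^*$ on the range of $\Phi$. This target differs from the restricted minimizer of [WPB09] in having no subspace approximation error beyond that of projection. The two coincide when $s=n$, as is the case in our lower bounds.

A randomized method has *accuracy $\epsilon$* if its output satisfies $\|\hat r-r^*\|\le\epsilon\rho$ with probability at least $3/4$. The scale $\rho$ is natural: if $b$ comes from a solution of weighted norm 1, with noise of weighted norm at most $\sqrt\beta$, then $\rho\le\sqrt2$. The *cost* of a method is the largest number of entries $a_{ij}$ and $b_i$ that it reads. A method is *nonadaptive* if it chooses all their positions before reading any.

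The *effective dimension* of (1) is $\mathrm{tr}\,G(G+\beta I)^{-1}$, where $G$ is the Gram matrix of $(\sqrt{\zeta_i}\,a_{ij}\sqrt{\nu_j})$. It never exceeds $1/\beta$, and is much smaller when the singular values decay quickly. For $1\le d\le1/\beta$, let $\mathcal P(d,\beta)$ be the class of problems whose effective dimension and subspace dimension $s$ are both at most $d$. We prove that for fixed $\epsilon\le1/20$, the least cost of accuracy $\epsilon$ on this class is

$$d^2+\frac{\sqrt d}{\beta},\tag{3}$$

up to powers of $\log(2/\beta)$.

Sampling rows and columns uniformly or by their norms [FKV04], [RV07], [CGL+22] leads to a cost of about $\beta^{-2}$. Lower bounds of this order are known for related tasks, most recently in the sampling-and-query model [CHKO26], on instances whose dimension corresponds to $d\approx1/\beta$. Sampling by ridge leverage scores reduces the sample to about $d$ rows or columns [AM15], [Bac17], [CMM17], but the scores must first be found. For positive semidefinite kernel matrices, they can be found with about $d$ entries per candidate row [MM17], and about $1/\beta$ candidates suffice [RCCR18]. About $d$ entries per row are also necessary for computing the full coefficient vector in kernel ridge regression [FWY19]. Tests of subspace membership from incomplete data likewise use at least as many entries as the dimension [BRN10]. Equation (3) shows that our problem needs only about $\sqrt d$ entries per candidate, and this holds for arbitrary bounded matrices. For the Monte Carlo complexity of well-posed integral equations see [HM93], and for the value of adaptation in linear problems see [Hei24], [KNU24].

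The upper bound has to overcome two obstacles:

(a) *Rare rows.* A very small fraction of the rows may determine much of the solution. We must recognize these rows without reading enough of each candidate to fit it by regression.

(b) *Rare columns.* A row may be fitted well on all sampled columns, while the fit is very large on a few other columns. We must detect this although both the row and those columns have been read only in part.

Our contributions are the following:

- A method of accuracy $\epsilon$ on $\mathcal P(d,\beta)$ with cost $\epsilon^{-4}d^2+\epsilon^{-3}\sqrt d/\beta$, up to logarithmic factors (Prop. 7, Sections 2–3).
- A lower bound of order (3), up to logarithmic factors, for every method of accuracy $1/20$ on this class (Prop. 9, Section 4).
- A corresponding lower bound $d/\beta$ for nonadaptive methods (Prop. 9). At $d=\beta^{-2/3}$, for example, trial points reduce the order of the cost from at least $\beta^{-5/3}$ to $\beta^{-4/3}$.

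Several ingredients are borrowed. Section 2 adapts standard leverage score arguments. Decreasing the regularization parameter geometrically is a device of [KLM+14], [RCCR18], and Russian roulette is classical [HH64]. Estimation of a quadratic form from a square-root number of coordinates or samples appears in [AA18], [KV18], and our lower bound is related in spirit to the Gaussian lower bound of [AA18].

## 2 Regression on a Weighted Submatrix

We may assume that $\|\phi(j)\|^2\le2d$ for all $j$. To see this, replace $\nu_j$ by $\bar\nu_j=\nu_j(1+\|\phi(j)\|^2/s)/2$, and multiply $a_{ij}$, $x_j$, and $\phi(j)$ by $\sqrt{\nu_j/\bar\nu_j}\le\sqrt2$. Then divide $a_{ij}$ and $b_i$ by $\sqrt2$, and $\beta$ by 2. The entries remain bounded by 1, while $r^*$, $\rho$, and the effective dimension are unchanged.

The letters $c,C$ denote positive absolute constants. In Sections 2–3 we set

$$\Lambda=\Big\lceil C_1\log\frac2{\beta\epsilon}\Big\rceil,\qquad L=\lceil C_2\Lambda/\epsilon^2\rceil,\qquad N=\lceil L/\beta\rceil,\qquad\eta=\sqrt{\Lambda/L},$$

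where $0<\epsilon<1$, and first $C_2\ge40$ and then $C_1$ are chosen sufficiently large. We write $X\lesssim Y$ for $X\le C\Lambda^CY$.

An event has *high probability* if, given the preceding choices, it fails with probability at most $CNe^{-c\Lambda}$. We use at most $N^C$ such events, so they all hold with probability at least $0.99$. Some bounds of the form $X\lesssim Y$ will follow from bounds on $E[X]$ by Markov's inequality. There are $O(\Lambda^2)$ of these. Allowing a factor $C\Lambda^2$ in each, they too all hold with probability at least $0.99$.

We consider problem (1) with various nonnegative row and column weights $\mu,\nu$, each of total mass at most 2. For such a pair and $\lambda\ge\beta$, define

$$z_i=(a_{ij}\sqrt{\nu_j})_j,\qquad G=\sum_i\mu_iz_iz_i',\qquad\tau_\lambda(i)=z_i'(G+\lambda I)^{-1}z_i.$$

The *score* $\tau_\lambda(i)$ is at most $2/\lambda$. Moreover,

$$\sum_i\mu_i\tau_\lambda(i)\le D(\mu,\nu):=\mathrm{tr}\,G(G+\beta I)^{-1}.$$

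Column scores are defined symmetrically, using $w_j=(a_{ij}\sqrt{\mu_i})_i$ and $K=\sum_j\nu_jw_jw_j'$. The value of $D$ is the same for $K$ as for $G$. Completing the square gives

$$\lambda\tau_\lambda(i)=\min_\alpha\Big\{\sum_j\nu_j(a_{ij}-w_j'\alpha)^2+\lambda\|\alpha\|^2\Big\}.\tag{4}$$

Let $\mu$ have mass 1. A random weight vector $\hat\mu$ is a *$\lambda$-design* for the rows of $(\mu,\nu)$ if it is a sum of independent random point masses, $E[\hat\mu]=\mu$, and each point mass, with weight $\omega\ge0$ at index $i$, satisfies

$$\omega\le\frac1{Ld},\qquad\omega\,\tau_\lambda(i)\le\frac{10}L.\tag{5}$$

Column designs are defined in the same way. The empirical distribution of $N$ independent draws is always a $\beta$-design.

We use the following form of the matrix Bernstein inequality [Min17], [Tro15]. If $X_t$ are independent, centered, and symmetric, with $\|X_t\|\le R$, $\sum_tE[X_t^2]\preceq V$, and $\|V\|\le R$, then

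$$\mathbf P\Big(\Big\|\sum_tX_t\Big\|>h\Big)\le C\Big(1+\frac{\mathrm{tr}\,V}R\Big)e^{-ch^2/R},\qquad0<h\le1.\tag{6}$$

**Proposition 1** *Let $\hat\mu$ be a $\lambda$-design, with Gram matrix $\hat G$.*

*(a) With high probability, $\hat\mu$ has mass at most 2 and*

$$(1-\eta)(G+\lambda I)\preceq\hat G+\lambda I\preceq(1+\eta)(G+\lambda I).\tag{7}$$

*(b) Fix numbers $y_i$. Let $v$ minimize $F(v)=\sum_i\mu_i(y_i-z_i'v)^2+\lambda\|v\|^2$, and let $\hat v$ minimize the same expression with weights $\hat\mu$. If $\mathcal E$ is the event (7), then*

$$E\big[(F(\hat v)-F(v))\mathbf 1_{\mathcal E}\big]\le40F(v)/L.$$

*(c) $E[D(\hat\mu,\nu)]\le D(\mu,\nu)$.*

**Proof.** (a) Apply Eq. (6) to the centered versions of the matrices $\omega(G+\lambda I)^{-1/2}z_iz_i'(G+\lambda I)^{-1/2}$, with $R=10/L$ and $V=RG(G+\lambda I)^{-1}$. The bound on the mass is a scalar Chernoff bound.

(b) Let $e_i=y_i-z_i'v$ and $g=\sum_i(\hat\mu_i-\mu_i)e_iz_i$. The normal equations give $(\hat G+\lambda I)(\hat v-v)=g$. Hence on $\mathcal E$,

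$$F(\hat v)-F(v)=(\hat v-v)'(G+\lambda I)(\hat v-v)\le4g'(G+\lambda I)^{-1}g.$$

By independence and Eq. (5), the expectation of $g'(G+\lambda I)^{-1}g$ is at most $(10/L)\sum_i\mu_ie_i^2$.

(c) The function $G\mapsto\mathrm{tr}\,G(G+\beta I)^{-1}$ is concave. ■

For any pair of weights, let $x$ be the solution of (1), and define $r$ and $\rho$ by Eq. (2).

**Proposition 2** *Suppose that $\sum_j\nu_j\phi(j)\phi(j)'\preceq2I$, and replace either the row or the column weights by a $\beta$-design. With probability at least $0.97$, $r$ changes by at most $C\eta\rho$, $\rho$ grows by a factor at most 10, and $\sum_j\nu_j\phi(j)\phi(j)'$ changes by at most $1/2$ in norm.*

**Proof.** Hats denote the quantities after replacement. For a row design, Prop. 1(b) and Markov's inequality give

$$\beta\sum_j\nu_j(\hat x_j-x_j)^2\le f(\hat x)-f(x)\le4000\beta\rho^2/L,$$

except with probability $0.01+\mathbf P(\mathcal E^c)$. This bounds $\|\hat r-r\|$. Also $E[\hat f(x)]=f(x)$, so $\hat\rho\le10\rho$ with probability at least $0.99$.

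For a column design, put $y=(\sqrt{\mu_i}\,b_i)_i$ and $\alpha=(K+\beta I)^{-1}y$. Then $x_j=w_j'\alpha$ and $\rho^2=y'\alpha$. Furthermore,

$$\hat\alpha-\alpha=(\hat K+\beta I)^{-1}(K-\hat K)\alpha.$$

Equation (7), applied to $K$, therefore gives $\hat\rho^2\le2\rho^2$ and $\sum_j\hat\nu_j(\hat x_j-x_j)^2\le6\eta^2\rho^2$.

Each point mass satisfies $\omega\|\phi(j)\|^2\le2/L$, so the last assertion of the proposition follows from Eq. (6). Finally,

$$\hat r-r=\sum_j\hat\nu_j\phi(j)(\hat x_j-x_j)+\sum_j(\hat\nu_j-\nu_j)\phi(j)x_j.$$

The first sum has norm at most $C\eta\rho$. The second has mean square norm at most $2\rho^2/L$, and Markov's inequality completes the proof. ■

## 3 Importance Sampling and Design of the Weights from Trial Entries

Let $\mu^0$ and $\nu^0$ be the empirical distributions of $N$ independent draws from $\zeta$ and $\nu$. We treat repeated draws as distinct indices. These draws require no entries, and $D(\mu^0,\nu^0)\lesssim d$ by Prop. 1(c). We will reduce the resulting $N\times N$ matrix to $\lesssim Ld$ rows and columns, while reading $\lesssim T_0$ entries, where

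$$T_0=L^2d^2+N\sqrt{Ld}.$$

### 3.1 Variance Analysis for Bilinear Forms

A *weighted entry vector* has components $z_l=a_l\sqrt{\omega_l}$, where the $a_l$ are entries of the matrix, and the known weights $\omega_l$ have sum at most 4. A *$k$-probe* of $z$ is the average of $k$ independent copies of $z_l\mathbf e_l/p_l$. Here $\mathbf e_l$ is a coordinate vector, and $l$ is drawn with probability $p_l$ proportional to $\omega_l$. A probe reads at most $k$ entries, has mean $z$, and has covariance at most $(4/k)I$.

**Proposition 3** *Let $y,z$ be weighted entry vectors and let $Q$ be a known matrix.*

*(a) From $\Lambda$ independent $k_1$-probes of $y$ and $\Lambda$ independent $k_2$-probes of $z$, one can estimate $y'Qz$ with squared error at most*

$$\frac{16\|Qz\|^2}{k_1}+\frac{16\|Q'y\|^2}{k_2}+\frac{64\|Q\|_F^2}{k_1k_2},\tag{8}$$

*with high probability.*

*(b) Let $z$ have $M$ components, let $0\preceq Q\preceq8I$, and put $q=z'Qz$. For every threshold $u>0$, there is a test that reads $\lesssim\min\{M,\,1+\sqrt M/u\}$ entries and has the following property with high probability: acceptance implies $q\le u$, and rejection implies $q>u/5$.*

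**Proof.** (a) For one pair of probes, the error of $\hat y'Q\hat z$ is the sum of the three uncorrelated terms

$$(\hat y-y)'Qz,\qquad y'Q(\hat z-z),\qquad(\hat y-y)'Q(\hat z-z).$$

Its variance is thus at most one quarter of (8). Take the median over the $\Lambda$ pairs, and use the Chebyshev and Hoeffding inequalities.

(b) Apply part (a) with $y=z$ and $k_1=k_2=k=\lceil1280\sqrt M/u\rceil$. Since $\|Qz\|^2\le8q$ and $\|Q\|_F^2\le64M$, the error is at most

$$16\sqrt{q/k}+64\sqrt M/k\le(q+u)/4.$$

If reading all $M$ entries is cheaper, compute $q$ exactly instead. Accept when the estimate is at most $u/2$. ■

### 3.2 Designing the Weights by Russian Roulette

Let $\mathcal W$ be the set of numbers $2^t/N$, $t=0,1,\dots$, that do not exceed $1/(Ld)$, and let $\bar\omega$ be the largest. A *table* assigns the verdict "pass" or "fail" to each pair $(i,\omega)$, where $i$ is a row and $\omega\in\mathcal W\setminus\{\bar\omega\}$.

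The roulette starts with all $N$ rows active and of weight $1/N$. It runs through $\omega<\bar\omega$ in increasing order. In round $\omega$, all active rows have weight $\omega$, and are treated as follows:

(i) A row that fails is *frozen*: it keeps its weight and is no longer active.

(ii) A row that passes is either deleted or has its weight doubled, according to an independent fair coin.

Let $\mu^\omega$ be the weight vector at the start of round $\omega$, with $\mu^{\bar\omega}$ the final one.

Given column weights and a level $\lambda\ge\beta$, we associate with round $\omega<\bar\omega$ the threshold

$$u=\frac\lambda{L\omega},\qquad\text{so that}\qquad u\ge2\beta d,\qquad\frac1u\le N\omega.\tag{9}$$

A table is *good at level $\lambda$* if in every round:

- each row that passes satisfies $\lambda\tau_\lambda(i)\le5u$;
- the fraction of all $N$ rows that fail is $\lesssim\lambda d/u$.

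Our tables will be random, but independent of the coins. We regard a table as fixed before the coins are tossed, and evaluate a verdict only when the roulette needs it.

**Proposition 4** *Given a good table, every $\mu^\omega$ is a $\lambda$-design. With high probability at most $2/\omega$ rows reach weight $\omega$. The support of $\mu^\omega$ has size $\lesssim Ld+1/\omega$, so that of $\mu^{\bar\omega}$ has size $\lesssim Ld$.*

**Proof.** The weights of the rows are independent martingales starting at $1/N$. A row of weight $1/N$ satisfies Eq. (5). A row that reaches weight $2\omega$ has passed in round $\omega$, so $2\omega\tau_\lambda(i)\le10\omega u/\lambda=10/L$.

Each row reaches weight $\omega$ with probability at most $1/(N\omega)$. Since $1/\omega\ge L$, a Chernoff bound gives the second assertion. The expected number of rows frozen in one round is $\lesssim\lambda d/(u\omega)=Ld$, and there are at most $\Lambda$ rounds. ■

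We build tables at successively halved levels. At level $\lambda$, we have from the preceding level a weight vector $\tilde\mu$ of mass at most 2 and support size $\lesssim Ld$. By Prop. 1(a), its Gram matrix satisfies

$$\tfrac12(G+2\lambda I)\preceq\tilde G+2\lambda I\preceq\tfrac32(G+2\lambda I).$$

For $\lambda\ge1$ we may take $\tilde\mu=0$, which starts the induction. In either case, the quantity $g_0(i)=2\lambda z_i'(\tilde G+2\lambda I)^{-1}z_i$ satisfies

$$\tfrac23\lambda\tau_\lambda(i)\le g_0(i)\le4\lambda\tau_\lambda(i).\tag{10}$$

Each roulette starts again from all $N$ indices. The bound on its support will depend on the preceding level only through Eq. (10), so logarithmic factors do not accumulate between levels.

#### 3.2.1 Matrices with few columns

**Proposition 5** *Let $\tilde\nu$ have mass at most 2 and support size $\lesssim Ld$, and suppose that $D(\mu^0,\tilde\nu)\lesssim d$. For any $\lambda\ge\beta$, one can define a good table for the rows of $(\mu^0,\tilde\nu)$, and run the roulette with it once or twice, reading $\lesssim T_0$ entries. The same holds with rows and columns exchanged.*

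**Proof.** Use the levels $2^t\lambda,\dots,2\lambda,\lambda$, starting with the first one that is at least 1. At each level, read the submatrix on the supports of $\tilde\mu$ and $\tilde\nu$. This costs $\lesssim L^2d^2$, and makes $g_0(i)$ a known quadratic form in $z_i$, with matrix between 0 and $I$.

Let $(i,\omega)$ pass if the test of Prop. 3(b) accepts $g_0(i)$ at threshold $u$. By Eq. (10), a passing row has $\lambda\tau_\lambda(i)\le3u/2$. A failing row has $g_0(i)>u/5$, while the average of $g_0$ is $\lesssim\lambda d$. Thus the table is good.

By Eq. (9) and Prop. 4, round $\omega$ costs

$$\lesssim\frac1\omega\big(1+\sqrt{Ld}\,N\omega\big)\lesssim N\sqrt{Ld}.$$

There are $O(\Lambda)$ levels and at most $\Lambda$ rounds per level. ■

#### 3.2.2 General matrices

With all $N$ columns present, we cannot afford to read the reference rows completely. We instead fit each candidate row on one column sample and validate the fit on another. The fit is never computed explicitly; we only probe quadratic and bilinear forms that involve it.

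**Proposition 6** *One can define a good table at level $\beta$ for the rows of $(\mu^0,\nu^0)$, and run the roulette with it, reading $\lesssim T_0$ entries.*

**Proof.** We describe the step at level $\lambda=2^t\beta$. Let $\tilde\mu$ be the row weights from the preceding level. By Prop. 1(c), $D(\tilde\mu,\nu^0)\lesssim d$. Put

$$w_j=(a_{ij}\sqrt{\tilde\mu_i})_i,\qquad K=\sum_j\nu_j^0w_jw_j'.$$

*Fitting and validation samples.* Proposition 5 gives a good table at level $2\lambda$ for the columns of $(\tilde\mu,\nu^0)$. Run the column roulette twice, with independent coins. Let $\tilde\nu$ be the final weights of the first run. Let $\nu^\sigma$, $\sigma\in\mathcal W$, be the successive weights of the second run.

Let $W$ have columns $\sqrt{\tilde\nu_j}\,w_j$, and define

$$H=(WW'+2\lambda I)^{-1}W,\qquad\tilde z_i=(a_{ij}\sqrt{\tilde\nu_j})_j,\qquad\alpha_i=H\tilde z_i,\qquad e_{ij}=a_{ij}-w_j'\alpha_i.$$

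Thus $\alpha_i$ is the regression coefficient of row $i$ on the fitting sample. Its true and validated losses are

$$g(i)=\sum_j\nu^0_je_{ij}^2+2\lambda\|\alpha_i\|^2,\qquad q^\sigma(i)=\sum_j\nu_j^\sigma e_{ij}^2+2\lambda\|\alpha_i\|^2.$$

By Eq. (4), $g(i)\ge g_0(i)$. By Prop. 1(b), applied to columns, the expectation of $g(i)$ on the event (7) is at most $2g_0(i)$. The expectation of $q^\sigma(i)$ over the second run is $g(i)$. Equation (10) and Markov's inequality now give

$$\frac1N\sum_iq^\sigma(i)\lesssim\lambda d,\qquad\sigma\in\mathcal W.\tag{11}$$

*The two tests.* Fix a round $\omega$ of the row roulette, with threshold $u$. Put $\gamma=u/(4\Lambda)$, and let $\sigma_u$ be the largest element of $\mathcal W$ not exceeding $\gamma/16$. Such an element exists by Eq. (9) and $C_2\ge40$, and $1/\sigma_u\lesssim Ld+1/u$. Row $i$ passes if it meets both of the following conditions:

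(T1) The test of Prop. 3(b) accepts $q^{\sigma_u}(i)$ at threshold $u$.

(T2) For every $\sigma\le\sigma_u$ in $\mathcal W$, and every column $j$ with $\nu_j^\sigma=\sigma$, the estimate of $\sqrt\sigma\,w_j'H\tilde z_i$ described below has magnitude at most $\sqrt\gamma/2$.

*Cost of (T1).* The quantity $q^{\sigma_u}(i)$ is a quadratic form in the weighted entries of row $i$ on the two column samples. There are $M\lesssim Ld+1/u$ such entries. If $K^\sigma$ is the Gram matrix for $\nu^\sigma$, Eq. (7) gives

$$H'(K^\sigma+2\lambda I)H\preceq3H'(WW'+2\lambda I)H\preceq3I.$$

The matrix of the form therefore has norm at most $(1+\sqrt3)^2<8$.

To know this matrix, we read the reference rows on the two column samples. This costs $\lesssim Ld(Ld+1/u)\lesssim L^2d^2+L/\beta$, once for all candidates. Considering separately $1/u\le Ld$ and $1/u>Ld$, we see that one test costs $\lesssim1+\sqrt{Ld}/u$. Hence all tests in the round cost $\lesssim N\sqrt{Ld}$.

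*Cost and accuracy of (T2).* Let $M_0$ be one plus the support size of $\tilde\mu$, and put $\kappa=\lceil C\Lambda\sqrt{M_0}\rceil$. For each pair $(j,\sigma)$ in (T2), take $\Lambda$ probes of $w_j$, of size $k_1=\kappa N\sigma$. For row $i$, take $\Lambda$ probes of $\tilde z_i$, of size $k_2=\kappa N\omega\ge\kappa/u$.

The probes of a column serve all rows, and the probes of a row serve all columns. By Prop. 4, the total cost for the round is therefore $\lesssim\kappa N\lesssim N\sqrt{Ld}$.

If (T1) accepts, then $\|H\tilde z_i\|^2\le u/(2\lambda)$. We also have $\|H\|_F^2\le M_0/\lambda$ and, by Eqs. (5) and (7),

$$\sigma\|H'w_j\|^2\le2\sigma\,w_j'(K+2\lambda I)^{-1}w_j\le20/L.$$

Since $\sigma/k_1=1/(\kappa N)\le\lambda/\kappa$, Eq. (8) bounds the squared error of each estimate in (T2) by

$$C\Big(\frac u\kappa+\frac{M_0u}{\kappa^2}\Big)\le\frac\gamma{64},$$

provided the constant in $\kappa$ is large enough. Also $\sqrt\sigma\,|a_{ij}|\le\sqrt\gamma/4$. Consequently, for a row accepted by (T1):

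- if (T2) holds, then $\sigma e_{ij}^2\le\gamma$ for all the pairs $(j,\sigma)$ examined;
- if (T2) fails, then $\sigma e_{ij}^2\ge\gamma/64$ for one of them.

*Few rows fail.* A failing row has either $q^{\sigma_u}(i)>u/5$, or $q^\sigma(i)\ge\gamma/64$ for some $\sigma$. By Eq. (11), the fraction of such rows is $\lesssim\lambda d/u$.

*Passing rows have small scores.* Fix $i$, and condition on the column table and the first run. The residuals $e_{ij}$ are then fixed. We may assume that $e_{ij}^2/N\le\gamma$ for all $j$, since otherwise the row does not pass.

In the second run, follow the product of $e_{ij}^2$ and the weight of column $j$. Stop it when it first exceeds $\gamma$, or at stage $\sigma_u$, whichever comes first. The stopped values $Y_j$ are independent, lie in $[0,2\gamma]$, and have means $e_{ij}^2/N$. The lower-tail Chernoff bound gives, with high probability,

$$\sum_jY_j\ge\frac12\sum_j\nu_j^0e_{ij}^2-2\gamma\Lambda.$$

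If the row passes, no product exceeded $\gamma$, so $\sum_jY_j=\sum_j\nu_j^{\sigma_u}e_{ij}^2$. Hence

$$g_0(i)\le g(i)\le2q^{\sigma_u}(i)+4\gamma\Lambda\le3u.$$

By Eq. (10), $\lambda\tau_\lambda(i)\le5u$, so the table is good. Summing the costs over rounds and levels completes the proof. ■

### 3.3 The Complete Method

The method has four steps:

(i) Draw $\mu^0$ and $\nu^0$.

(ii) Use Prop. 6 to obtain final row weights $\hat\mu$.

(iii) Use Prop. 5 at level $\beta$ to obtain final column weights $\hat\nu$ for $(\hat\mu,\nu^0)$.

(iv) Read the selected submatrix and the corresponding $b_i$. Solve (1) with weights $(\hat\mu,\hat\nu)$, and return $\hat r=\sum_j\hat\nu_j\phi(j)\hat x_j$.

**Proposition 7** *Let $0<\beta\le1$, $1\le d\le1/\beta$, and $0<\epsilon<1$. There is a method of accuracy $\epsilon$ on $\mathcal P(d,\beta)$ whose cost is at most*

$$C\Big(\frac{d^2}{\epsilon^4}+\frac{\sqrt d}{\beta\epsilon^3}\Big)\log^C\frac4{\beta\epsilon}.$$

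**Proof.** Given the preceding choices, each replacement in the chain

$$(\zeta,\nu)\to(\mu^0,\nu)\to(\mu^0,\nu^0)\to(\hat\mu,\nu^0)\to(\hat\mu,\hat\nu)$$

is by a $\beta$-design. Only two replacements involve columns, so the hypothesis of Prop. 2 is maintained. Four applications of that proposition give $\|\hat r-r^*\|\le C\eta\rho$, which is at most $\epsilon\rho$ when $C_2$ is large.

The number of entries read is $\lesssim T_0$. The probability that either conclusion fails is at most $4(0.03)+0.02<1/4$. We stop the method if it would exceed the stated cost. ■

The selected submatrix does not depend on $b$. Apart from the initial draws from known distributions, the arithmetic work is polynomial in $1/(\beta\epsilon)$ and independent of $m$ and $n$.

## 4 Lower Bounds

We hide a small fraction of full-dimensional Gaussian rows among rows that lie in a subspace. We show that about $\sqrt d$ entries are needed to distinguish the two kinds of row, and that about $d^2$ entries must be read in rows of the rare kind. In this section $\Lambda=\lceil C_3\log(2/\beta)\rceil$, with $C_3$ sufficiently large.

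The first step concerns the adaptive inspection of one Gaussian vector.

**Proposition 8** *Let $P_0,P_1$ be centered Gaussian laws. Suppose that on every set of at most $k$ coordinates, their covariances are nonsingular and satisfy*

$$(1-\delta)\Sigma_1\preceq\Sigma_0\preceq(1+\delta)\Sigma_1,$$

*where $\Lambda\le k\le1/\beta$ and $k\delta^2\le\Lambda^{-5}$. Then every event $\mathcal E$ determined by adaptively reading $k$ coordinates satisfies*

$$P_1(\mathcal E)\le2P_0(\mathcal E)+2e^{-\Lambda}.$$

**Proof.** Order the coordinates as they are read. Let $B$ be the lower Cholesky factor of the resulting $\Sigma_1$, and let $z$ be $B^{-1}$ times the vector of answers. Under $P_1$, the components of $z$ are independent standard normal variables.

Write $B^{-1}\Sigma_0(B')^{-1}=I+F$, so that $\|F\|\le\delta$. Let $I+U$ be the inverse of the lower Cholesky factor of $I+F$. Row $l$ of $U$ is known before the $l$th answer is read, and

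$$U+U'=(I+F)^{-1}-I-U'U.$$

Triangular truncation of $k\times k$ matrices has norm at most $C\log(2k)$ with respect to $\|\cdot\|$ [KP70]. Therefore

$$\|U\|\le\Lambda(2\delta+\|U\|^2).$$

Since $\delta\le\Lambda^{-3}$, this inequality excludes $\|U\|=4\Lambda\delta$. Replacing $F$ by $tF$ and increasing $t$ from 0 to 1, we obtain $\|U\|\le h:=4\Lambda\delta$ (cf. the Cholesky perturbation bounds of [EM95]). Note that $kh^2\le16\Lambda^{-3}$ and $h\le4\Lambda^{-2}$.

Let $U^-$ be the strictly lower triangular part of $U$. The likelihood ratio of the answers satisfies

$$\log\frac{dP_0}{dP_1}=\sum_l\big(\log(1+U_{ll})-U_{ll}\big)-\tfrac12\|Uz\|^2-\sum_lU_{ll}(z_l^2-1)-\sum_lz_l(U^-z)_l.$$

Under $P_1$, we have $\|z\|^2\le5k$ except with probability $e^{-k}$. On this event, the first two terms have sum at least $-4kh^2$.

The other two terms are martingale sums. The first has predictable coefficients bounded by $h$. The second is conditionally Gaussian, with quadratic variation at most $4h^2\|z\|^2\le20kh^2$ on the same event. By the exponential martingale inequalities, the probability that this event holds and either sum exceeds $0.1$ is at most $Ce^{-c\Lambda^2}$.

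Thus $dP_0/dP_1\ge1/2$ outside a set of $P_1$-probability at most $2e^{-\Lambda}$. ■

**Proposition 9** *Let $0<\beta\le1$ and $1\le d\le1/\beta$. Every method of accuracy $1/20$ on $\mathcal P(d,\beta)$ has cost*

$$T\ge\frac{c\,(d^2+\sqrt d/\beta)}{\log^C(4/\beta)}.$$

*If the method is nonadaptive, then also*

$$T\ge\frac{c\,d}{\beta\log^C(4/\beta)}.$$

**Proof.** Take $m=\lceil1/\beta\rceil$, uniform weights, $s=n$, and $\Phi=\sqrt n\,I$.

Suppose first that $d\le\Lambda^{12}$. Let $n=1$. One uniformly chosen row has $a_{i1}=1$ and $b_i=\pm1$ with a random sign, and all other data vanish. Then $|r^*|\ge1/3$ and $\rho\le1$, so the method must determine the sign. It succeeds with probability at most $1/2+T/(2m)$. Hence $T\ge m/2$, which implies both claims.

*The hard problems.* Now let $d>\Lambda^{12}$, and set

$$n=2\Big\lfloor\frac d{2\Lambda^3}\Big\rfloor,\qquad k=\Big\lfloor\frac{\sqrt n}{\Lambda^3}\Big\rfloor,\qquad\delta=\sqrt{\frac{\Lambda k}n},\qquad p=200\Lambda n\beta.$$

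Then $k\ge\Lambda$, $k\delta^2\le\Lambda^{-5}$, and $p\le1/2$.

Let $V$ be an $n\times(n/2)$ matrix with independent $N(0,2/n)$ entries. Let $\theta$ be an independent, uniformly distributed unit vector. Call $(V,\theta)$ *regular* if:

- $\theta_j^2\le\Lambda/n$ for all $j$;
- the component of $\theta$ orthogonal to the range of $V$ has norm at least $1/2$;
- $\big|\|V'v\|^2-\|v\|^2\big|\le\delta\|v\|^2$ whenever $v$ is in the span of $\theta$ and at most $k$ coordinate vectors.

The pair is regular with probability at least $0.9$. The first two properties follow from concentration on the sphere. The third fails on a fixed such subspace with probability at most $2e^{Ck-cn\delta^2}$ [Ver18], and there are at most $n^k$ subspaces to consider.

Given $(V,\theta)$, generate the rows independently. Row $i$ is *rare* with probability $p$, in which case $g_i\sim N(0,I)$. Otherwise it is *common*, and $g_i\sim N(0,VV')$. With independent standard normal $\xi_i$, put

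$$y_i=g_i'\theta+\sqrt\beta\,\xi_i,\qquad a_{ij}=\frac{g_{ij}}{\sqrt\Lambda},\qquad b_i=\frac{y_i}{\sqrt{\Lambda n}}.$$

Denote this law by $P$. With $x=\Phi r$, the objective becomes

$$\frac1{m\Lambda n}\sum_i(g_i'r-y_i)^2+\beta\|r\|^2.$$

Fix a regular pair. Since $pm\ge200\Lambda n$, standard Gaussian tail bounds show that, with probability at least $0.99$,

$$\max_{i,j}|a_{ij}|\le1,\qquad\sum_i\xi_i^2\le2m,\qquad\sum_ig_ig_i'\succeq\frac{pm}2I.$$

The problem then belongs to $\mathcal P(d,\beta)$, and its Gram matrix is at least $100\beta I$. It follows that $\|r^*-\theta\|\le0.02$ and $\rho\le1.1$. Hence the event $\mathcal S=\{\|\hat r-\theta\|\le0.1\}$ satisfies $P(\mathcal S)\ge1/2$.

*Few entries are read in rare rows.* Let $R$ be the number of entries read in rare rows. Let $N_i\le n+1$ be the number read in row $i$, counting $b_i$.

By regularity, Prop. 8 applies to $(g_i,y_i)$, with $P_1$ the rare law and $P_0$ the common law. Condition on the other rows and on the method's random choices. For $l\le k$, the event $N_i\ge l$ is then determined by the first $k$ answers in row $i$. Since its probability decreases with $l$,

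$$E_1[N_i]\le\frac{n+1}k\sum_{l=1}^kP_1(N_i\ge l)\le\frac{n+1}k\big(2E_0[N_i]+2ke^{-\Lambda}\big).$$

Remove the conditioning, multiply by $p$, and sum over $i$. Using $(1-p)\sum_iE_0[N_i]\le T$, we obtain

$$E[R]\le\min\{T,\ 8pnT/k+1\}.\tag{12}$$

For a nonadaptive method, the positions are independent of the row types, so

$$E[R]\le pT.\tag{13}$$

*Each such entry carries little information.* Let $Q$ be the law obtained from $P$ by making $y_i$ in every rare row an $N(0,1+\beta)$ variable independent of $g_i$. We bound the relative entropy between the observations under $P$ and $Q$.

Revealing more information can only increase this entropy. Reveal initially all row types, all common rows, and all $y_i$. These have the same joint law under $P$ and $Q$. In addition, reveal the rest of a rare row as soon as $n_1=\lfloor n/(2\Lambda)\rfloor$ of its matrix entries have been read.

Suppose that the coordinates $J$ of a rare row are known, with $|J|\le n_1$. Put

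$$w=y_i-\theta_J'g_{iJ},\qquad v=1+\beta-\|\theta_J\|^2\ge1/2.$$

Under $P$, a further set $J_1$ of coordinates has conditional law $N(\theta_{J_1}w/v,\ I-\theta_{J_1}\theta_{J_1}'/v)$. Under $Q$, it is standard normal. With $t=\|\theta_{J_1}\|^2$, the conditional relative entropy is

$$\frac12\Big(\frac{tw^2}{v^2}-\frac tv-\log\Big(1-\frac tv\Big)\Big).$$

For a single coordinate this is at most $C(1+w^2)\Lambda/n$. For the whole remainder, $1-t/v=\beta/v$, so it is at most $w^2+\Lambda$. We charge the latter amount to the $n_1$ entries already read in that row.

It remains to control $w$. When coordinate $j$ is read, the new value of $w$ is conditionally Gaussian, with mean $w(1-\theta_j^2/v)$ and variance at most $\theta_j^2$. Thus $\cosh(w)e^{-\|\theta_J\|^2/2}$ is a supermartingale, and $E[\cosh w]\le e^2$ at every step in that row. Steps with $|w|>\Lambda$ therefore contribute at most $Cmn\Lambda^2e^{-\Lambda}\le1$ in total. By the chain rule, the relative entropy $\mathcal K$ of the observations satisfies

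$$\mathcal K\le C\Lambda^3E[R]/n+1.\tag{14}$$

*Much information is needed.* Given $V$, the law $Q$ depends on $\theta$ only through $V'\theta$. Given also $V'\theta$, the remaining component of $\theta$ is uniform on a sphere in dimension $n/2$. If its radius is at least $1/2$, any ball of radius $0.1$ contains at most a fraction $e^{-cn}$ of that sphere.

Averaging over $(V,\theta)$, we find a regular pair with $Q(\mathcal S)\le2e^{-cn}$. For this pair, the data processing inequality gives

$$\mathcal K\ge P(\mathcal S)\log\frac1{Q(\mathcal S)}-\log2\ge cn.$$

By Eq. (14), $E[R]\ge cn^2/\Lambda^3$. Equation (12) now yields

$$T\ge\frac{cn^2}{\Lambda^3},\qquad T\ge\frac{ck}{\Lambda^4\beta}.$$

For a nonadaptive method, Eq. (13) yields $T\ge cn/(\Lambda^4\beta)$. Substituting the values of $n$ and $k$ proves the result. ■

## 5 Application to Integral Equations

The original index sets enter Prop. 7 only through the first two replacements, and Eq. (6) also holds on separable Hilbert spaces [Min17]. Proposition 7 therefore applies directly to bounded measurable kernels on a square, with no preliminary discretization. Such an infinite-dimensional extension was proposed as a direction for research in [WPB09]. We evaluate the bound for the two test problems of that paper, with $s$ and $\epsilon$ fixed.

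For the *second derivative problem*, the kernel is bounded and the singular values are $(\pi k)^{-2}$. The effective dimension is

$$\sum_{k\ge1}\frac1{1+\beta\pi^4k^4}\le\beta^{-1/4}.$$

The cost is thus at most $\beta^{-9/8}$, up to logarithmic factors.

For the *inverse heat conduction problem*, the kernel extended by zero is infinitely differentiable. Its singular values decay faster than any power, so after scaling the kernel, the cost is $O(\beta^{-1-\alpha})$ for every $\alpha>0$.

Methods that exploit the smoothness of these particular kernels may do better. The bounds above use only boundedness and singular values. They remain valid after unknown measure-preserving rearrangements or sign changes of the rows and columns, which may destroy all continuity.

## 6 Conclusion

For bounded matrices with effective dimension and output dimension at most $d\le1/\beta$, the worst-case number of entries needed for fixed accuracy is $d^2+\sqrt d/\beta$, up to logarithmic factors. The first term pays for reading a representative submatrix, and the second pays for finding it. Methods that fix their sample in advance need at least $d/\beta$ entries, up to logarithmic factors.

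We have not shown that the dependence on $\epsilon$ is optimal, and we have neither minimized the arithmetic work nor tested the method numerically. It would also be useful to combine the present weights with the piecewise models of [WPB09], so as to exploit continuity and singular value decay together.
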